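# Linear programming bounds of polylogarithmic size for fixed-recourse stochastic programs with normal or piecewise analytic densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how large a linear program must be if it is to bound the expected recourse function of a two-stage stochastic program within ε. Bounds built from scenarios can require a power of 1/ε scenarios, even with one random variable. We show that a linear program of size polynomial in log(1/ε) suffices. The right-hand side, the technology matrix and the costs may all be continuously distributed and mutually dependent. We assume complete fixed recourse, dual feasibility and a bounded first-stage set. The distribution must be a finite mixture of affine images of positive analytic densities on polytopes, or of normal, exponential and similar densities on polyhedra. The exponent depends on the instance, and the result asserts existence without a bound on construction time. Fixed recourse cannot be dropped: for an example with two uniform random variables in the recourse matrix, every linear program needs size Ω(ε^{−1/32}).

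*Keywords:* Stochastic programs with recourse; Bounds-based approximations; Random technology matrix; Extended formulations; Nonnegative rank

## 1. Introduction

A decision taken before its data are known is usually judged by its direct cost plus the expected cost of correcting it later. With linear costs and constraints, this gives the model

$$Z^*:=\min_{x\in X}\ c'x+E\phi(x),\qquad E\phi(x):=E[\phi(x,\xi,\eta)],\tag{1}$$

where

$$\phi(x,\xi,\eta):=\min\{q(\eta)'y:\ Wy=h(\xi)-T(\xi)x,\ y\ge0\}.\tag{2}$$

Our *standing assumptions* are as follows. The set $X$ is a nonempty polytope, and $h,T,q$ are affine. The matrix $W$ is fixed and has complete recourse. The dual of (2) is feasible almost surely. Thus $\phi$ is finite, convex in $\xi$ and concave in $\eta$.

When $(\xi,\eta)$ is continuously distributed, one replaces $E\phi$ by lower and upper bounds. Three features are desirable:

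(i) The bounding problems are linear programs.

(ii) The bounds hold for all $x\in X$, and their gap can be brought below any ε.

(iii) The programs grow slowly as ε decreases.

The established way to obtain (i) and (ii) is to apply moment bounds on the cells of a partition; see Frauendorfer [11], Edirisinghe and Ziemba [6] and the survey [13]. Feature (iii) is the obstacle, since every new cell adds a block to the model. There is a hint in [6] that this growth is not intrinsic. The lower bound implemented there need not come from any probability measure, and Theorem 4.1 of that paper compresses it, on one rectangle, from exponentially many blocks to linearly many. We ask whether the whole process of refinement can be compressed to a similar degree.

A function $U$ *has size* $N$ if $U(x)=\min\{\theta:(x,\theta,y)\in\mathcal Z\}$ for a polyhedron $\mathcal Z$ with at most $N$ auxiliary variables and $N$ linear constraints. Real coefficients are allowed.

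A finite measure on $\mathbb R^d$ is *basic* if it is carried by a full-dimensional polyhedron $P$ and either

(a) $P$ is bounded, and the density extends to a positive real-analytic function near $P$; or

(b) the density on $P$ is $e^{-p}$, where $p$ is a convex polynomial of degree at most two.

A distribution is *admissible* if it is a finite sum of affine images of basic measures. Examples are finite scenario sets, uniform distributions on polytopes, multivariate normal distributions and their truncations to polyhedra, and independent exponential variables.

**Theorem 1.1.** *Let the standing assumptions hold, and let $(\xi,\eta)$ have an admissible distribution. There is a constant $C$, depending on the instance, such that for every $0<\varepsilon<1/3$ some function $U$ of size at most $C(\log(1/\varepsilon))^C$ satisfies*

$$U(x)-\varepsilon\le E\phi(x)\le U(x)\qquad\forall x\in X.$$

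The function $U$ does not depend on $c$. For any $c$, minimizing $c'x+U(x)$ brackets $Z^*$ within ε and gives an ε-optimal decision. This remains true if integrality or other constraints are added to $X$.

**Theorem 1.2.** *There is a two-stage program with six bounded first-stage variables and two independent uniform random variables, entering affinely in $T$ and in the recourse matrix, with the following property. For small ε, every function within ε of $E\phi$ on $X$ has size $\Omega(\varepsilon^{-1/32})$.*

The closest earlier results are of three kinds.

- *Exact reformulations.* Simple recourse with uniform right-hand sides is a quadratic program (Beale [1]), so it has bounds of logarithmic size by Ben-Tal and Nemirovski [2]. Random costs alone can be replaced by finitely many scenarios (Forcier, Gaubert and Leclère [9]). Scheiderer [15] gives second-order cone representations of smooth, strictly curved semialgebraic convex sets. Our $E\phi$ need not be smooth, strictly curved or semialgebraic.
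- *Adaptive partitions.* The partitions of Song and Luedtke [16] and Forcier and Leclère [10] are exact at the decisions visited by an algorithm, rather than throughout $X$.
- *Algorithms.* Buchheim [4] obtains running time polynomial in $\log(1/\varepsilon)$ when the numbers of random variables and recourse rows are fixed. His method evaluates $E\phi$ repeatedly and does not provide a small formulation.

We know of no published polylogarithmic bound for general fixed recourse with a continuously distributed technology matrix.

The plan is as follows. Section 2 reduces the problem to a nonnegative factorization, and Section 3 collects facts about normal mixtures. Section 4 contains the main argument, for the normal distribution. Section 5 proves Theorem 1.1, Section 6 proves the lower bounds on size, and Section 7 concludes.

## 2. Bounds using factorizations of the regret

We write $|z|$ for the maximum norm. For an affine map $F$, let $\|F\|:=\max_{|z|\le1}|F(z)|$. The standard normal density, in any dimension, is $\gamma$.

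Let $F:\mathbb R^d\to\mathbb R^n$ be affine. A *rule* is a measurable map $\pi:\mathbb R^d\to\{1,\dots,n\}$. Define its regret, and its total regret under a measure or density $\mu$, by

$$R(F,\pi)(z):=\max_iF_i(z)-F_{\pi(z)}(z),\qquad D_\mu(F,\pi):=\int R(F,\pi)\,d\mu.$$

In the application, the $F_i$ are the dual objective values at the dual vertices, and a rule is a partition with a dual vertex assigned to each cell. Subtracting $F_1$ from all components does not change the regret.

Throughout, $\ell$ is a sufficiently large integer, eventually of order $\log(1/\varepsilon)$. In Sections 2–4, exponents written $O(1)$ depend only on $n$, $d$ and the fixed exponents $a,a'\ge1$ in the hypotheses. A quantity is *negligible* if it is at most $\ell^{O(1)}e^{-\ell}$.

A *kernel* is a function $G(\alpha,\beta)$ on a product set; both may depend on $\ell$. It is *short* if it differs by a uniformly negligible amount from a sum

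$$\sum_{i\le\ell^{O(1)}}f_i(\alpha)g_i(\beta),\qquad f_i,g_i\ge0.$$

We use the following immediate facts without comment.

- A sum of $\ell^{O(1)}$ short kernels is short.
- Shortness survives a substitution in either argument, and multiplication by a function of one argument with values in $[0,\ell^{O(1)}]$.
- If each argument is divided into $\ell^{O(1)}$ classes and $G$ is short on every product of classes, then $G$ is short.

The next lemma is the approximate form of the factorization principle of Yannakakis [18]; see also [3, 7].

**Lemma 2.1.** *Let $\mu$ be a finite measure with finite first moments. Suppose $D_\mu$ is short for $\|F\|\le\ell$ and all rules. Then some function $U$ of size $\ell^{O(1)}$ satisfies*

$$0\le U(F)-\int\max_iF_i\,d\mu\le\ell^{O(1)}e^{-\ell}\qquad(\|F\|\le\ell).$$

**Proof.** The kernel $D_\mu$ has rank at most $n(d+1)+1$. Its difference from the approximating sum therefore has rank $r\le\ell^{O(1)}$, and is bounded by a negligible $\epsilon$. Take an Auerbach basis, in the supremum norm, of the span of its columns. This writes the difference as $\sum_{i\le r}u_i(F)v_i(\pi)$ with $|u_i|\le1$ and $|v_i|\le\epsilon$. Now

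$$\epsilon+uv=\tfrac12(1+u)(\epsilon+v)+\tfrac12(1-u)(\epsilon-v).$$

Hence $D_\mu+r\epsilon=\sum_if_i(F)g_i(\pi)$ exactly, with $\ell^{O(1)}$ terms and $f_i,g_i\ge0$.

Let $U(F)$ be the least $\theta$ for which some $y\ge0$ satisfies

$$\theta-\int F_{\pi(z)}(z)\,\mu(dz)=\sum_iy_ig_i(\pi)\qquad\forall\pi.$$

These are linear equations in $\ell^{O(1)}$ unknowns $(F,\theta,y)$, so $\ell^{O(1)}$ of them imply the rest. A maximizing rule gives $\theta\ge\int\max_iF_i\,d\mu$. The choice $y_i=f_i(F)$ is feasible with $\theta=\int\max_iF_i\,d\mu+r\epsilon$. □

Factorization is easy when a margin of $\ell^{-O(1)}$ is available.

**Lemma 2.2.** *Let $\mu$ be independent of $F$ and $\pi$, with $\int(1+|z|)\,d\mu\le\ell^a$. Consider a product set on which $\|F\|\le\ell^a$ and $\alpha_1\le D_\mu\le\alpha_2$. Then $D_\mu-\alpha_1+\ell^{-a}$ and $\alpha_2-D_\mu+\ell^{-a}$ are short on that set.*

**Proof.** Write $D_\mu=y(F)'m(\pi)$, where $y(F)$ lists $\int\max_iF_i\,d\mu$ and the coefficients of $F$. These vectors have $N=n(d+1)+1$ entries, with $|y|\le\ell^{2a}$ and $|m|\le\ell^a$.

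Take a grid of mesh $\ell^{-2a}/N$. Express $y(F)=\sum_gf_g(F)g$ as a convex combination of the vertices of its grid cube. If a vertex $g$ is used by some $F$, then $g'm(\pi)\in[\alpha_1-\ell^{-a},\alpha_2+\ell^{-a}]$ for every rule under consideration. Thus

$$D_\mu-\alpha_1+\ell^{-a}=\sum_gf_g(F)\,[g'm(\pi)-\alpha_1+\ell^{-a}]$$

has the required form. The other kernel is treated in the same way. □

## 3. Mixtures of normal densities

We need to let the weight in $D_\rho$ depend on $F$. Let $\mathcal M(\beta)$ consist of the functions $\rho$ for which $\rho(z)e^{\beta z'z/2}$ is an everywhere finite Laplace transform of a nonnegative measure. Equivalently, $\rho$ is a mixture of normal densities with covariance $\beta^{-1}I$, possibly of infinite mass.

Products of Laplace transforms are Laplace transforms, and so are exponentials of convex quadratics. This gives the following facts.

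- $\mathcal M(\beta_1)\mathcal M(\beta_2)\subset\mathcal M(\beta_1+\beta_2)$.
- $e^{-p}\in\mathcal M(\beta)$ if $p$ is quadratic with Hessian at most $\beta I$. In particular, $\mathcal M(\beta)$ increases with $\beta$.
- Composition with an affine map whose linear part has Euclidean norm at most $N$ sends $\mathcal M(\beta)$ into $\mathcal M(N^2\beta)$.

Call $\rho$ *$a$-regular* if $\rho\in\mathcal M(\ell^a)$ and $\rho(z)\le\ell^a\exp(-|z|/\ell^a)$. The next lemma is a positive form of Gaussian quasi-interpolation; compare Maz'ya and Schmidt [12].

**Lemma 3.1.** *Let $\sigma^2=\ell^{-a}/2$, and let $\gamma_g$ be the normal density with mean $g$ and covariance $\sigma^2I$. Let $\mathcal G$ be the set of $g\in(\sigma/\ell)\mathbb Z^d$ with $|g|\le2\ell^{a+1}$. Every $a$-regular $\rho$ has coefficients $w_g$ with*

$$\ell^{-O(1)}\rho(g)^2\le w_g\le\rho(g)$$

*such that $\int(1+|z|)\,|\rho-\sum_{g\in\mathcal G}w_g\gamma_g|\,dz$ is negligible.*

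**Proof.** Let $\varphi_s$ be the centered normal density with covariance $s^2I$. Write $\rho=\nu*\varphi_{\sqrt2\sigma}$, where $\nu\ge0$ has mass $\int\rho\le\ell^{O(1)}$. Put $w_g=(\sigma/\ell)^d(\nu*\varphi_\sigma)(g)$. We have

$$\varphi_\sigma(g-y)\varphi_\sigma(z-g)=\varphi_{\sqrt2\sigma}(z-y)\,\varphi_{\sigma/\sqrt2}\big(g-\tfrac{y+z}2\big).$$

By Poisson summation, the last factor sums over the full grid to $(\sigma/\ell)^{-d}(1+O(e^{-\ell^2}))$. So $\sum w_g\gamma_g$, taken over the full grid, equals $\rho\,(1+O(e^{-\ell^2}))$.

The inequality $\varphi_\sigma\le2^{d/2}\varphi_{\sqrt2\sigma}$ gives $w_g\le\rho(g)$. The terms with $g\notin\mathcal G$ are therefore negligible in total. Finally, $\varphi_{\sqrt2\sigma}^2\le\ell^{O(1)}\varphi_\sigma$, and the Cauchy–Schwarz inequality with respect to $\nu$ gives the lower bound on $w_g$. □

In the next two lemmas, the first argument of the kernel is the pair $(F,\rho)$, where $\|F\|\le\ell^a$ and $\rho$ is $a$-regular. By Lemma 3.1, we may replace $D_\rho$ by $\sum_gw_gD_{\gamma_g}$.

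**Lemma 3.2.** *There is an exponent $b=b(a,n,d)$ with the following properties.*

(a) *The kernel $\ell^b-D_\rho$ is short.*

(b) *For any $a'$, the kernel $D_\rho-\ell^{-b-a'}$ is short on every product set on which*

$$\rho\ge\ell^{-a}\text{ on }\{|z|\le9\}\qquad\text{and}\qquad\int_{|z|\le8}R(F,\pi)\,dz\ge\ell^{-a'}.$$

**Proof.** Choose $b_1=b_1(a,n,d)$ so that $D_{\gamma_g}\le\ell^{b_1}$ and $\sum w_g\le\ell^{b_1}$. Choose it also so that, in (b), $w_g\ge\ell^{-b_1}$ for $|g|\le9$. Put $b=2b_1+1$.

By Lemma 2.2, each kernel $\ell^{b_1}+1-D_{\gamma_g}$ is short. Multiplying by $w_g$, summing, and adding a nonnegative function of $\rho$ proves (a).

For (b), let $\mu=\sum_{|g|\le9}\gamma_g$. Its density is at least one on $|z|\le8$, so $D_\mu\ge\ell^{-a'}$. Moreover,

$$\sum_gw_gD_{\gamma_g}=\ell^{-b_1}D_\mu+\sum_g\tilde w_gD_{\gamma_g},\qquad0\le\tilde w_g\le w_g.$$

By Lemma 2.2, the kernels $D_\mu-\ell^{-a'}/2$ and $D_{\gamma_g}+\ell^{-2b_1-a'-1}$ are short. Hence $D_\rho-\ell^{-b_1-a'}(\tfrac12-\tfrac1\ell)$ is short, which implies (b). □

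We now state the induction hypothesis, with $d$ fixed. For $0\le k\le d+1$, let $\mathcal F(n,k,a)$ consist of the maps with $F_1=0$ and $\|F\|\le\ell^a$ whose linear part has a $k\times k$ minor of absolute value at least $\ell^{-a}$. The last condition is void for $k=0$ and impossible for $k=d+1$. Consider the statement

$$\mathbf S(n,k):\quad\text{for every }a,\text{ the kernel }D_\gamma\text{ is short for }F\in\mathcal F(n,k,a)\text{ and all rules.}$$

**Lemma 3.3.** *Let $F_1=0$. The kernel $D_\rho$ is short in each of these situations:*

(a) *$\mathbf S(n,k)$ holds and $F\in\mathcal F(n,k,a)$;*

(b) *$\mathbf S(n-1,0)$ holds, and $\rho(z)\le\ell^ae^{-\ell}$ wherever $|F(z)|\le\ell^{-a}$.*

**Proof.** Apply Lemma 3.1 with exponent $4a+4$, so that $\sigma\le\ell^{-2a-2}$. The substitution $z\mapsto g+\sigma z$ turns $D_{\gamma_g}$ into $D_\gamma$ and changes the bounds on norms and minors by factors $\ell^{O(1)}$. This proves (a).

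For (b), the terms with $|F(g)|\le\ell^{-a}$ are negligible, because $w_g\le\rho(g)$. For any other term there are indices with $F_j(g)-F_i(g)>\ell^{-a}$, since $F_1=0$. Divide the maps into classes according to $(i,j)$. Then $F_j\ge F_i$ on the cube $|z-g|\le\ell\sigma$, and the contribution of $\gamma_g$ outside this cube is negligible.

Obtain $\tilde F$ by deleting component $i$, and obtain $\tilde\pi$ by replacing the value $i$ by $j$. On the cube,

$$R(F,\pi)=R(\tilde F,\tilde\pi)+\mathbf 1_{\{\pi=i\}}(F_j-F_i).$$

The first term gives a short kernel by $\mathbf S(n-1,0)$. In the second, interpolate $F_j-F_i$ from its nonnegative values at the vertices of the cube, using the multilinear Edmundson–Madansky weights. This gives $2^d$ products of nonnegative factors. □

## 4. Refinement under the normal distribution

**Theorem 4.1.** *The statement $\mathbf S(n,0)$ holds for all $n$ and $d$.*

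By Lemma 3.3(b), only the region where all components nearly tie needs refinement. That region surrounds an affine subspace, and we enclose it in a sequence of shrinking windows. There are exponentially many possible sequences, so a short kernel cannot record which one occurs.

Instead, the map $F$ and the rule $\pi$ each produce a sequence of their own, and the positions are compared only modulo a number of size $\ell^{O(1)}$. When the sequences separate, the regret is large enough to give a margin. That margin pays for all later accidental agreements.

The statements $\mathbf S(1,0)$ and $\mathbf S(n,d+1)$ are trivial. It therefore suffices to assume $\mathbf S(n-1,0)$ and $\mathbf S(n,k+1)$, with $0\le k\le d$, and to prove $\mathbf S(n,k)$. This occupies the rest of the section.

Fix $a$, and put

$$M=\ell^m,\qquad\delta=M^{-d-3},\qquad r_j=M^{-j-1}.$$

The integer $m$ is fixed in (11). *The exponents $a_1,a_2,a_3,b$ below do not depend on $m$.*

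### 4.1. The windows of a map

Divide $\mathcal F(n,k,a)$ into classes according to a set $I$ of $k$ rows containing a large minor, and according to the cell of $F$ in a grid of mesh $\ell^{-O(1)}$. Fix a class and a member $\bar F$ of it.

The linear part of $\bar F_I$ has least singular value at least $\ell^{-O(1)}$. Hence $\bar F_I$ vanishes on an affine subspace of codimension $k$, at distance at most $\ell^{O(1)}$ from the origin. After a rigid motion depending only on the class, we have coordinates $z=(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$ in which this subspace is $\{u=0\}$ and the normal density is

$$\gamma^*(u,v)=\gamma(u+u_0)\gamma(v).$$

Absent coordinates are ignored when $k=0$ or $k=d$.

If the grid is fine enough, each map in the class has the form

$$F(u,v)=A(u-\theta(v))+B(v),\qquad B_I=0,$$

with $\theta$ and $B$ affine, and

$$\|F\|,\ \|A\|,\ \|A_I^{-1}\|,\ \|B\|,\ |u_0|\le\ell^{a_1},\qquad\|A-\bar A\|,\ \|\theta\|\le\delta.\tag{3}$$

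Here $\bar A$ is the matrix belonging to $\bar F$. We assume $m\ge a_1+2$. Let $J$ be the least $j\le\ell$ with $\|B\|>\delta r_j$, or $J=\ell$ if there is none. Divide the class further according to $J$.

Let $\Lambda$ be the lattice of affine maps $\mathbb R^{d-k}\to\mathbb R^k$ with coefficients in $(d+1)^{-1}\mathbb Z$. Every affine map is within distance one of $\Lambda$. Choose $s_j\in\Lambda$, with $s_0=0$, such that $t_j:=\theta/r_j-s_j$ satisfies $\|t_j\|\le1$. Then

$$\tau_j:=s_{j+1}-Ms_j=Mt_j-t_{j+1}.\tag{4}$$

The coordinates of level $j$, and the map seen in them, are

$$S_j(u,v):=\big(r_j(u+s_j(v)),v\big),\qquad F^j:=\frac{F\circ S_j}{r_j}=A(u-t_j(v))+\frac{B(v)}{r_j}.\tag{5}$$

Let $\psi(u):=\int_{|y|\le4\ell}\gamma(u-y)\,dy$, with $\psi=1$ if $k=0$. Both $\psi$ and $1-\psi$ belong to $\mathcal M(1)$. Also,

$$1-\psi(u)\le e^{-\ell}\ \text{ for }|u|\le2\ell,\qquad\psi(u)=O(e^{-2|u|/\ell}).\tag{6}$$

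Regard $\psi$ as a function of $(u,v)$, and put $\psi_j=\psi\circ S_j^{-1}$. The weight and the scale of level $j$ are

$$\rho_j:=\frac{(\gamma^*\psi_0\cdots\psi_j)\circ S_j}{\gamma(u_0)},\qquad\kappa_j:=\gamma(u_0)\,r_j^{k+1}\le1.$$

**Lemma 4.2.** *For $j\le\ell$ we have $\rho_j\in\mathcal M(\ell^2)$, $\rho_j\ge1/\ell$ on $|z|\le9$, and*

$$\rho_j(u,v)=O(e^{-|u|/\ell-|v|}).\tag{7}$$

**Proof.** For $i\le j$, we have $\|r_js_j-r_is_i\|\le2r_i$, so $\|S_i^{-1}S_j\|\le3$. Each $\psi_i\circ S_j$ therefore lies in $\mathcal M(O(1))$ and is at least $1-e^{-\ell}$ on $|z|\le9$.

The remaining factor of $\rho_j$ is $\gamma(v)\exp(-u_0'y-y'y/2)$, where $y=r_j(u+s_j(v))$. It also lies in $\mathcal M(O(1))$. Since $|y|\le3(1+|z|)/M$, we have $|u_0'y|\le(1+|z|)/\ell$. This gives the lower bound. It also gives $\rho_j\le e^{(1+|z|)/\ell}\gamma(v)\psi(u)$, and (7) follows from (6). □

If $J\ge1$ and $j\le J$, then $\|B\|/r_j\le M\delta\le1$. So there is an exponent $a_2$ for which these $\rho_j$ are $a_2$-regular and $\|F^j\|\le\ell^{a_2}$. Let $b$ be the exponent that Lemma 3.2 assigns to $a_2$.

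### 4.2. The windows of a rule

Put $\hat s_0=0$. Given $\hat s_j\in\Lambda$, define

$$\hat\pi^j(u,v):=\pi\big(r_j(u+\hat s_j(v)),v\big).$$

For an affine map $t$ with $\|t\|\le4$, let $C_t(u,v):=\bar A(u-t(v))$ and

$$\Gamma_j(t):=\int_{|u|\le5,\ |v|\le1}R(C_t,\hat\pi^j)\,du\,dv.$$

Let $\hat t_j$ minimize this continuous function. Choose $\hat\tau_j\in\Lambda$ with $\|\hat\tau_j-M\hat t_j\|\le1$, and put $\hat s_{j+1}=M\hat s_j+\hat\tau_j$. Within the fixed class, all these objects depend on $\pi$ alone.

**Lemma 4.3.** *There is an exponent $a_3$ such that, for $\|t\|\le4$,*

$$\Gamma_j(t)\ge\ell^{-a_3}\|t-\hat t_j\|^{k+1}.\tag{8}$$

**Proof.** Put $f(y)=\max_i(\bar Ay)_i$. For fixed $v$, let $w=(\hat t_j(v)-t(v))/2$ and $y=u-(\hat t_j(v)+t(v))/2$. For any rule, the regrets of $C_t$ and $C_{\hat t_j}$ add up to at least

$$f(y+w)+f(y-w)-2f(y)\ \ge\ f(w)+f(-w)-4\ell^{a_1}|y|.$$

The first row of $\bar A$ is zero, so $f(w)+f(-w)\ge|\bar Aw|\ge\ell^{-a_1}|w|$. The sum of the regrets is thus at least $\ell^{-a_1}|w|/2$ on the cube $|y|\le\ell^{-2a_1}|w|/8$. That cube lies in $|u|\le5$.

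Integrate over it and then over $|v|\le1$. All norms on affine maps are equivalent, and $2\Gamma_j(t)\ge\Gamma_j(t)+\Gamma_j(\hat t_j)$. This proves (8). □

Call two elements of $\Lambda$ *congruent* if the coefficients of their difference lie in $20M\mathbb Z$. There are $\ell^{O(1)}$ residues. Level $j$ is *matched* if $s_j-\hat s_j$ is congruent to some $e_j\in\Lambda$ with $\|e_j\|\le3$. Such an $e_j$ is unique, and we then put

$$\pi^j(u,v):=\hat\pi^j(u+e_j(v),v).$$

**Lemma 4.4.** *Suppose level $j$ is matched. If level $j+1$ is matched, then*

$$\pi^{j+1}=\pi^j\circ S_j^{-1}S_{j+1}.\tag{9}$$

*If it is not, then*

$$\|t_j+e_j-\hat t_j\|>1/M.\tag{10}$$

**Proof.** The element $e:=Me_j+\tau_j-\hat\tau_j$ is congruent to $s_{j+1}-\hat s_{j+1}$. By (4),

$$\|e-M(t_j+e_j-\hat t_j)\|\le2,\qquad\text{so}\qquad\|e\|\le8M+2.$$

If level $j+1$ is not matched, then $\|e\|>3$, which gives (10).

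Otherwise $e$ and $e_{j+1}$ are congruent and less than $20M$ apart, so they are equal. Now $S_j^{-1}S_{j+1}(u,v)=((u+\tau_j(v))/M,v)$, and $M\hat s_j+Me_j+\tau_j=\hat s_{j+1}+e_{j+1}$. Substitution gives (9). □

### 4.3. Decomposition of the regret

Fix an integer

$$m\ge\max\{a_1+2,\ 2b+a_3+1\}.\tag{11}$$

For $0\le j\le J$, define

$$V_j:=\begin{cases}\kappa_jD_{\rho_j}(F^j,\pi^j)&\text{if level }j\text{ is matched},\\ \ell^b\kappa_{j+1}&\text{otherwise.}\end{cases}$$

We show that every term on the right of

$$D_{\gamma^*}=(D_{\gamma^*}-V_0)+\sum_{j<J}(V_j-V_{j+1})+V_J\tag{12}$$

is short. For each term separately, divide the maps and the rules according to their residues at the one or two levels involved. On each product of classes, it is then fixed which of these levels are matched, and so are the offsets $e_j$.

*The first term.* Level 0 is matched with $e_0=0$, so $\pi^0=\pi\circ S_0$. A change of variables gives $D_{\gamma^*}-V_0=D_\rho(F,\pi)$, where $\rho=\gamma^*(1-\psi(Mu))$. This weight is $O(1)$-regular.

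Suppose $|F(z)|\le\ell^{-a_1}/M$. The rows in $I$ give $|u-\theta(v)|\le1/M$. So either $|v|>\ell$ or $|Mu|\le2$, and in both cases $\rho(z)=O(e^{-\ell})$. Lemma 3.3(b) applies.

*The middle terms.* There are four cases.

(a) *Neither level is matched.* Then $V_j-V_{j+1}$ is a positive constant.

(b) *Only level $j+1$ is matched.* Then

$$V_j-V_{j+1}=\kappa_{j+1}\big[\ell^b-D_{\rho_{j+1}}(F^{j+1},\pi^{j+1})\big],$$

which is short by Lemma 3.2(a).

(c) *Both levels are matched.* The map $S_j^{-1}S_{j+1}$ has determinant $M^{-k}$, and $F^j\circ S_j^{-1}S_{j+1}=F^{j+1}/M$. Together with (9), this gives

$$V_j-V_{j+1}=\kappa_jD_\rho(F^j,\pi^j),\qquad\rho:=\rho_j\cdot\big(1-\psi(Mu-\tau_j(v))\big).$$

This weight is $O(1)$-regular. Suppose $|F^j(z)|\le\ell^{-a_1}/M$, so that $|u-t_j(v)|\le1/M$. If $|v|\le\ell$, then (4) gives $|Mu-\tau_j(v)|\le1+\ell$, and (6) gives $\rho(z)=O(e^{-\ell})$. If $|v|>\ell$, the same bound follows from (7). Lemma 3.3(b) applies.

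(d) *Only level $j$ is matched.* Since $j<J$, (3) and (5) show that $F^j(u,v)$ differs by at most $10\delta$ from

$$\bar A(u-t_j(v))=C_{t_j+e_j}(u+e_j(v),v)$$

when $|u|\le8$ and $|v|\le1$. The shear $u\mapsto u+e_j(v)$ preserves volume, and $\|t_j+e_j\|\le4$. By (8), (10) and (11),

$$\int_{|z|\le8}R(F^j,\pi^j)\,dz\ \ge\ \Gamma_j(t_j+e_j)-O(\delta)\ \ge\ \ell^{-a_3-1}M^{-k-1}.$$

This holds on the whole product of classes. By Lemma 3.2(b), the kernel $D_{\rho_j}(F^j,\pi^j)-\ell^{-b-a_3-1}M^{-k-1}$ is short. On the other hand,

$$V_j-V_{j+1}=\kappa_j\big[D_{\rho_j}(F^j,\pi^j)-\ell^bM^{-2k-2}\big].$$

By (11), the constant subtracted here is no larger. So this kernel is short too.

*The last term.* If level $J$ is not matched, then $V_J$ is a positive constant. If $J=\ell$, it is negligible. In the remaining case $B^*:=B/r_J$ satisfies $\delta<\|B^*\|\le\ell^{O(1)}$, and we divide the maps into two classes.

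Suppose some entry of the linear part of $B^*$ has absolute value at least $\delta/\ell^2$. By (5) and $B_I=0$, its product with $\det A_I$ is, up to sign, a minor of $F^J$ of order $k+1$. Lemma 3.3(a) and $\mathbf S(n,k+1)$ apply.

Otherwise $|B^*(v)|\ge\delta/2$ for all $|v|\le\ell$. Since $B^*=F^J-AA_I^{-1}F^J_I$, we have $|F^J(z)|\ge\delta\ell^{-2a_1}/4$ for such $v$. For the other $v$, the weight is $O(e^{-\ell})$ by (7). Lemma 3.3(b) applies.

There are at most $\ell+2$ terms in (12), and all exponents used depend only on $a,n,d$. This proves $\mathbf S(n,k)$, and with it Theorem 4.1. □

## 5. Bounds for the recourse problem

From now on, constants may depend on the measure or the instance.

### 5.1. Polyhedral domains

**Theorem 5.1.** *If $\mu$ is basic, then $D_\mu$ is short for $\|F\|\le\ell$ and all rules.*

**Proof.** Let $P=\{z:\lambda_i(z)\ge0\ \forall i\}$, with finitely many nonconstant affine $\lambda_i$. Write the density as $\rho e^{-p}$, where $p=0$ in case (a) and $\rho=1$ in case (b). Put $t_-=\max(0,-t)$.

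*Step 1: decay.* For some $c_0>0$,

$$p(z)+\sum_i\lambda_i(z)_-^2\ge c_0|z|-O(1).\tag{13}$$

Otherwise the convex function on the left is bounded above along a ray from an interior point of $P$. Since $p$ has an affine minorant, no $\lambda_i$ decreases along that ray. Some sublevel set of $p$ in $P$ is then unbounded and full-dimensional. It has infinite volume, contrary to the finiteness of $\mu$.

*Step 2: the analytic factor.* There is a uniformly bounded $\tilde\rho\in\mathcal M(\ell^2)$ that differs negligibly from $\rho$ on $P$. In case (b), take $\tilde\rho=1$.

In case (a), take a compact neighborhood $P^+$ of $P$ on which $\rho$ is positive and the Cauchy estimates $|\Delta^i\rho|\le C^{i+1}(2i)!$ hold. Put

$$g_t=\sum_{i<\ell}\frac{(-t\Delta/2)^i\rho}{i!}.$$

For $0\le t\le\ell^{-2}$, we have $g_t=\rho+O(1/\ell)>0$ on $P^+$. Also, $(\partial_t+\Delta/2)g_t$ telescopes to a single term, which is at most $\ell^3(O(1)/\ell)^\ell$.

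Let $\tilde\rho$ be the convolution of $g_{\ell^{-2}}\mathbf 1_{P^+}$ with the normal density of covariance $\ell^{-2}I$. Brownian motion started in $P$ leaves $P^+$ by time $\ell^{-2}$ with probability $e^{-\Omega(\ell^2)}$. Dynkin's formula, stopped at that exit, now gives the claim.

*Step 3: the boundary.* Let $\Phi$ be the normal distribution function. For $0\le j\le2\ell$, put

$$\chi_j(t)=\Phi(\ell(2^jt-1)),\qquad\zeta_j=\chi_j\prod_{i<j}(1-\chi_i).$$

The sum $\sum_j\zeta_j=1-\prod_j(1-\chi_j)$ lies in $[0,1]$. It is at least $1-e^{-\ell}$ for $t\ge2^{1-2\ell}$, and at most $e^{-\ell-t^2}$ for $t\le0$. Moreover,

$$\zeta_j(t)=O\big(e^{-t_-^2-2^j|t|}\big)\qquad(j\ge1).\tag{14}$$

For each of the $\ell^{O(1)}$ multi-indices $\mathbf j=(j_i)$, let

$$\rho_{\mathbf j}=\tilde\rho\,e^{-p}\prod_i\zeta_{j_i}(\lambda_i).$$

By (13), $\sum_{\mathbf j}\rho_{\mathbf j}$ differs negligibly from the density of $\mu$ in $L^1((1+|z|)dz)$.

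*Step 4: rescaling.* Fix $\mathbf j$. Consider the coordinates $z_1,\dots,z_d$ and the functions $2^{j_i}\lambda_i$ with $j_i\ge1$. Choose $d$ of these whose linear parts have the largest absolute determinant, and use them as new coordinates $y$. Write $z=S(y)$.

By Cramer's rule, every function in the list has linear coefficients of absolute value at most one in $y$. The point $S(0)$ is the intersection of $d$ hyperplanes from a fixed finite list. Hence $\|S\|=O(1)$ and $\rho_{\mathbf j}\circ S\in\mathcal M(O(\ell^3))$. By (13) and (14), $\rho_{\mathbf j}\circ S=O(e^{-\min(1,c_0)|y|})$.

Thus $\rho_{\mathbf j}\circ S$ is 4-regular. By Theorem 4.1 and Lemma 3.3(a), the kernel

$$D_{\rho_{\mathbf j}}(F,\pi)=|\det S|\,D_{\rho_{\mathbf j}\circ S}(F\circ S,\pi\circ S)$$

is short. Summing over $\mathbf j$ completes the proof. □

### 5.2. Random costs

The concave variables are removed by the basis decomposition of Walkup and Wets [17], as in [9].

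**Proof of Theorem 1.1.** Let $v(r,q)=\min\{q'y:Wy=r,\ y\ge0\}$. Complete recourse implies that $W$ has full row rank. Cut the space of costs by the coordinate hyperplanes and by the hyperplanes on which some reduced cost of some basis vanishes. Triangulate the resulting pointed cones. The set of dual feasible costs is a union of such full-dimensional simplicial cones.

On one of them, a basis that is optimal for $r$ at an interior cost stays optimal throughout. So if the cone has generators $q^j$ and $q=\sum_j\alpha_j(q)q^j$ lies in it, then

$$v(r,q)=\sum_j\alpha_j(q)\,v(r,q^j)\qquad\forall r.\tag{15}$$

Each $v(\cdot,q^j)$ is a maximum of finitely many linear functions.

Consider one basic measure in the distribution, with $(\xi,\eta)$ affine in $z\in P$. Divide $P$ into finitely many full-dimensional polyhedra $P'$ on each of which $q(\eta(z))$ stays in one cone. On $P'$, each $\alpha_j$ is a nonnegative affine function of $z$. Unless it vanishes identically, the measure weighted by $\alpha_j$ is the marginal of a basic measure on

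$$\{(z,s):z\in P',\ 0\le s\le\alpha_j(z)\}.$$

This measure is finite by (13). By (15), therefore,

$$E\phi(x)=\sum_\nu\int\max_iF_i^{\nu,x}\,d\mu_\nu.\tag{16}$$

The sum is finite, each $\mu_\nu$ is basic, and the coefficients of the affine map $F^{\nu,x}$ are affine in $x$.

Since $X$ is bounded, $\|F^{\nu,x}\|\le\ell$ for large $\ell$. Apply Theorem 5.1 and Lemma 2.1 to each term of (16), and add the resulting programs. This gives size $\ell^{O(1)}$ and gap $\ell^{O(1)}e^{-\ell}$. Take $\ell=\lceil2\log(1/\varepsilon)\rceil+\ell_0$, with $\ell_0$ a large constant. □

The bounds can also be made monotone. If $U_\nu$ corresponds to $\varepsilon=2^{-\nu}$, then $U_\nu+2^{-\nu}$ decreases to $E\phi$ and $U_\nu-2^{1-\nu}$ increases to it.

## 6. Limits on the size of the bounds

### 6.1. Scenario models

The following elementary example shows that Theorem 1.1 cannot be obtained from a small scenario set, however it is chosen.

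**Proposition 6.1.** *Let $X=[0,1]$ and $\phi=(\xi-x)_+$, with $\xi$ uniform on $[0,1]$. To approximate $E\phi$ within ε, a distribution with $N$ scenarios needs $N+1\ge1/(4\sqrt\varepsilon)$. An arbitrary function of size $N$ needs $2^N\ge1/(4\sqrt\varepsilon)$.*

**Proof.** Here $E\phi(x)=(1-x)^2/2$. An affine function can stay within ε of it only on an interval of length at most $4\sqrt\varepsilon$. A distribution with $N$ scenarios gives at most $N+1$ affine pieces. A polyhedron with $N$ inequalities, and hence any projection of it, has at most $2^N$ nonempty faces. □

### 6.2. Random recourse

The example below rests on the incidences of points and lines. Fawzi [8] used the associated kernel to show that the $3\times3$ semidefinite cone is not second-order cone representable. Our estimate uses the classical half-derivative smoothing of the Radon transform [14]. Incidence counts at different scales are compared in a related way in [5].

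**Proof of Theorem 1.2.** Let $\xi$ be uniform on $[0,4]^2$, and let $X=[-2,2]^6$. The recourse problem minimizes $y_0\ge0$ subject to

$$y_0-\xi_1y_1-\xi_2y_2\ge x_0,\qquad y_1=x_1+\xi_1x_3+\xi_2x_4,\qquad y_2=x_2+\xi_2x_5.$$

It is feasible for every right-hand side. Its value is $p_x(\xi)_+$, where

$$p_x(\xi)=x_0+x_1\xi_1+x_2\xi_2+x_3\xi_1^2+x_4\xi_1\xi_2+x_5\xi_2^2.$$

Suppose $U$ has size $N$ and $|U-E\phi|\le\varepsilon$ on $X$. For every measurable set $S$, the affine function $\theta+\varepsilon-E[p_x\mathbf 1_S]$ is nonnegative on $\mathcal Z\cap\{x\in X\}$. By Farkas' lemma, it is a nonnegative combination of the slacks and the constant one. Evaluate the slacks at an optimal solution. This writes $U(x)+\varepsilon-E[p_x\mathbf 1_S]$ as a sum of $N'=N+13$ products of a nonnegative function of $x$ and a nonnegative function of $S$.

Put $h=\varepsilon^{1/4}$. For $(\alpha,\beta)\in[0,1]^2$, take $p_x=-(\xi_2-\alpha\xi_1-\beta)^2$, so that $E\phi(x)=0$. For $(s,t)\in[0,1]\times[0,3]$, take $S=(s,t)+[0,h]^2$. After multiplication by $16/h^2$, we obtain

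$$G=\sum_{i\le N'}f_i(\alpha,\beta)g_i(s,t),\qquad f_i,g_i\ge0.$$

With $\zeta=t-\alpha s-\beta$, this kernel satisfies

$$(|\zeta|-h)_+^2\le G\le(|\zeta|+h)^2+32h^2.\tag{17}$$

The optimal solutions and multipliers can be chosen semialgebraic, so the factors are measurable. Since $G=O(1)$, we may rescale them to be $O(1)$. Extend them by zero.

For bounded real functions $f,g$ of compact support, put

$$I_{f,g}(\zeta)=\iiint f(\alpha,\beta)\,g(s,\alpha s+\beta+\zeta)\,d\alpha\,d\beta\,ds.$$

Let hats denote unitary Fourier transforms in the second variable. Then

$$I_{f,g}(\zeta)=\int e^{\mathrm i\tau\zeta}\iint\overline{\hat f(\alpha,\tau)}\,\hat g(s,\tau)\,e^{\mathrm i\tau\alpha s}\,d\alpha\,ds\,d\tau.$$

By Plancherel's theorem, the inner integral is at most $O(|\tau|^{-1/2})\|\hat f(\cdot,\tau)\|_2\|\hat g(\cdot,\tau)\|_2$ in absolute value. Since $|e^{\mathrm i\tau\zeta}-1|\le|2\tau\zeta|^{1/2}$, the Cauchy–Schwarz inequality gives

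$$|I_{f,g}(\zeta)-I_{f,g}(0)|=O(|\zeta|^{1/2})\,\|f\|_2\|g\|_2.\tag{18}$$

Let $I$ be the sum of these functions over the pairs $(f_i^{1/8},g_i^{1/8})$. We have

$$G^{1/8}\le\sum_i(f_ig_i)^{1/8}\le N'G^{1/8}.$$

For $h\le\zeta\le1$, (17) and (18) therefore give

$$(\zeta-h)^{1/4}\le I(\zeta)\le I(0)+O(N'\zeta^{1/2})=O\big(N'(h^{1/4}+\zeta^{1/2})\big).$$

Taking $\zeta=h^{1/2}$ yields $N'=\Omega(h^{-1/8})=\Omega(\varepsilon^{-1/32})$. □

The same function $E[p_x(\xi)_+]$ arises under simple recourse when the technology row is $(1,\xi_1,\xi_2,\xi_1^2,\xi_1\xi_2,\xi_2^2)$. Hence Theorem 1.1 also fails if arbitrary bounded distributions are allowed.

## 7. Concluding remarks

For the convex-concave model of [6], with a bounded first-stage set and an admissible distribution, a linear program of size $N$ can achieve a gap of $\exp(-N^{\Omega(1)})$. The slow convergence of successive partitioning is thus caused by keeping a separate block for every cell, and not by the restriction to linear programs. With a random recourse matrix, slow convergence can be unavoidable for every linear program.

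The exponent in Theorem 1.1 depends on the dimension, the facets of the supports and the number of dual vertices, and our proof makes it large. We have not bounded the time needed to generate the programs or the length of their coefficients, so no computational advantage is claimed. Two questions remain open here: whether the exponent can be made to depend only on the number of random variables, and whether the windows of Section 4 can be generated adaptively within a decomposition method.

## References

[1] E.M.L. Beale, "The use of quadratic programming in stochastic linear programming," Report P-2404, RAND Corporation (1961).

[2] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research* 26 (2001) 193–205.

[3] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Mathematics of Operations Research* 40 (2015) 756–772.

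[4] C. Buchheim, "On the complexity of two-stage stochastic linear optimization with small second stage," arXiv:2605.25028 (2026).

[5] A. Cohen, C. Pohoata and D. Zakharov, "A new upper bound for the Heilbronn triangle problem," arXiv:2305.18253 (2023).

[6] N.C.P. Edirisinghe and W.T. Ziemba, "Implementing bounds-based approximations in convex-concave two-stage stochastic programming," *Mathematical Programming* 75 (1996) 295–325.

[7] Y. Faenza, S. Fiorini, R. Grappe and H.R. Tiwary, "Extended formulations, nonnegative factorizations, and randomized communication protocols," *Mathematical Programming* 153 (2015) 75–94.

[8] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Mathematical Programming* 175 (2019) 109–118.

[9] M. Forcier, S. Gaubert and V. Leclère, "Exact quantization of multistage stochastic linear problems," *SIAM Journal on Optimization* 34 (2024) 533–562.

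[10] M. Forcier and V. Leclère, "Generalized adaptive partition-based method for two-stage stochastic linear programs: Geometric oracle and analysis," *Operations Research Letters* 50 (2022) 452–457.

[11] K. Frauendorfer, *Stochastic Two-Stage Programming* (Springer, Berlin, 1992).

[12] V. Maz'ya and G. Schmidt, *Approximate Approximations* (American Mathematical Society, Providence, 2007).

[13] B.S. Narum, F. Maggioni and S.W. Wallace, "On the safe side of stochastic programming: Bounds and approximations," *International Transactions in Operational Research* (2023), doi:10.1111/itor.13317.

[14] F. Natterer, *The Mathematics of Computerized Tomography* (Wiley, New York, 1986).

[15] C. Scheiderer, "Smooth hyperbolicity cones are second-order cone representable," arXiv:2509.17121 (2025).

[16] Y. Song and J. Luedtke, "An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse," *SIAM Journal on Optimization* 25 (2015) 1344–1367.

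[17] D.W. Walkup and R.J.-B. Wets, "Lifting projections of convex polyhedra," *Pacific Journal of Mathematics* 28 (1969) 465–475.

[18] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences* 43 (1991) 441–466.
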